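# When Crossover Is Essential in Evolutionary Neural Architecture Search: Cell-Wise Restarts and a Stretched-Exponential Speed-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing runtime analyses of evolutionary neural architecture search (ENAS) do not show that crossover is ever needed. We prove that it can be, and we give a general condition under which it suffices. Consider a cell-based problem in which improvements are at least two mutations apart. Suppose that a short random walk, started where a cell entered its current quality level, improves that cell with inverse-polynomial probability. We show that the $(\mu+1)$-ENAS algorithm with crossover then finds an optimum in polynomial time, given a large polynomial population of equal initial cell qualities and a small mutation probability. We apply this to a pass/fail version of the multiclass classification benchmark MCC, with $M$ classes, $r=M$ regions of each shape per class, and small initial architectures. This problem is separable and has no local optima. Nevertheless, the mutation-only $(\mu+\lambda)$-ENAS algorithm needs $\exp(M^{\Omega(1)})$ evaluations for every $\mu$, every $\lambda$ and every mutation probability $p$. The lower bound persists with crossover when $\mu p\le\sqrt r$, even under duplicate-based tie-breaking. On this problem, the diversity that crossover needs is invisible to that rule.

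## 1 Introduction

Evolutionary neural architecture search (ENAS) designs neural networks by mutating, recombining and selecting architectures (Real et al., 2017). Its runtime analysis began with mutation-only algorithms. Lv et al. (2025) introduced the multiclass classification benchmark MCC and a cell-based search space for it. Anonymous (2027) added cell-wise crossover and a tie-breaking rule that penalizes architectures with identical cell contributions. That work asks whether and when crossover benefits ENAS, and how the benefit depends on diversity. It gives only upper bounds, and those with crossover are no smaller than the one without.

The same questions have a long history for evolutionary algorithms (EAs) in general. Royal road functions, which reward each completed block of a bit string, were proposed to show that crossover assembles building blocks (Mitchell et al., 1992). Hill climbers turned out to solve them well (Mitchell et al., 1994). Indeed, on a sum of Boolean subfunctions of disjoint bits, the (1+1) EA loses only a logarithmic factor relative to the hardest subfunction (Doerr et al., 2013). For standard genetic algorithms on OneMax, Sudholt (2017) proved a constant-factor gain from crossover.

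Larger gains are known on other kinds of landscape. Jump functions (Dang et al., 2018; Opris & Antipov, 2026) and real royal roads (Jansen & Wegener, 2005) have fitness valleys. The exponential gap on monotone functions (Lengler, 2019) concerns non-separable functions and disappears when the mutation rate is lowered. Closest to our work, Watson & Jansen (2007) obtained an exponential gap on a separable function, using blocks with local optima and a multi-deme algorithm that keeps the population diverse. We know of no superpolynomial gap for a plain genetic algorithm, against all mutation rates and population sizes, on a separable problem without local optima.

We prove such a gap with the search space and the operators used for MCC. The mechanism is genetic hitchhiking (Maynard Smith & Haigh, 1974; Gillespie, 2000). A large population tries many designs for each unsolved cell. Without crossover, an improvement in one cell eliminates nearly all of these attempts in the other cells. With crossover, they survive. Our contributions are as follows.

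1. **A general condition (Theorem 1).** Suppose that improvements are at least two mutations apart and that each can be found by restarting a short random walk. Then $(\mu+1)$-ENAS with crossover runs in polynomial time, for suitable $\mu$ and $p$ and equal initial cell qualities. For pass/fail cells and a common initial architecture, the restart condition is also necessary (Proposition 1).
2. **A separation (Corollary 1 and Theorem 2).** A pass/fail version of MCC, started from small architectures, satisfies the condition. For $r\ge M-1$, every mutation-only $(\mu+\lambda)$-ENAS algorithm needs $\exp(M^{\Omega(1)})$ evaluations on it. The success probability within that time is so small that restarting the whole algorithm does not help.
3. **The role of diversity (Theorem 3).** On the same instances, crossover fails as well when $\mu p\le\sqrt r$, with or without duplicate-based tie-breaking.

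These results are asymptotic, and we have not optimized the exponents. They do not concern the original MCC fitness function, which mutation alone optimizes efficiently.

## 2 Preliminaries

This section defines the problems and the algorithm.

### 2.1 Cell-Based Problems

A *cell-based problem* has $n$ cells. Cell $m$ has a countable set $S_m$ of *designs*, a Markov kernel $P_m$ describing one mutation, and a *quality* $\varphi_m:S_m\to\{0,\dots,K\}$. An architecture $x=(x_1,\dots,x_n)$ has the *outer encoding* $(\varphi_1(x_1),\dots,\varphi_n(x_n))$. Its fitness is a function of the outer encoding that increases strictly in each entry. A design is *optimal* if it maximizes $\varphi_m$. Architectures with equal outer encodings are *duplicates*.

In MCC (Lv et al., 2025), each of $M$ classes consists of $r$ segments, $r$ sectors and $r$ triangles of the unit disk. There are $n=M-1$ cells, and cell $m$ should detect class $m$. A design $(n_A,n_B,n_C)\in\mathbb N_0^3$ counts the blocks that cover a segment, a sector and a triangle, respectively. The mutation kernel $P$ acts as follows:

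- it adds a block of a given type with probability $1/9$;
- it deletes a block of a given type with probability $1/9$;
- it changes a block of a given type into a given other type with probability $1/18$.

An operation that would make a count negative does nothing.

A class occupies $3r$ different sectors, and a block acts within one sector. Hence the only design that detects exactly its own class with at most $3r$ blocks is $g=(r,r,r)$. We count the cells that meet this specification.

**Definition 1 (RRMCC).** The royal road version of MCC has $n=M-1$ cells with $S_m=\mathbb N_0^3$ and $P_m=P$. A cell is *solved*, with quality 1, if its design is $g$. Otherwise it has quality 0. The fitness is the number of solved cells. An initial population is *small* if all its block counts are at most $r/2$.

For example, a population of empty architectures is small. RRMCC has no local optima: from every architecture, some sequence of single mutations reaches the optimum without ever lowering the fitness.

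### 2.2 $(\mu+\lambda)$-ENAS

We study the algorithm of Anonymous (2027), with the initial population $\xi_0$ and the mutation probability $p$ as parameters. It creates each of $\lambda$ offspring from the population $\xi_{t-1}$ as follows.

1. Draw two parents independently and uniformly.
2. With probability $p_c$, take each cell from either parent by an independent fair coin. Otherwise copy one of the parents.
3. Mutate each cell $m$ independently with probability $p$, by one step of $P_m$.

These offspring are *born at time $t$*. The best $\mu$ of the parents and offspring form $\xi_t$. The algorithm with crossover has $p_c=1/2$, and the mutation-only algorithm has $p_c=0$. Runtime is the number of fitness evaluations.

Ties are broken uniformly or by the *duplicate-based rule*. This rule fills the remaining places one at a time, choosing uniformly among the tied candidates with the fewest duplicates already selected. All our results hold for both rules, because we use only two properties.

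- **(T1)** Selection depends only on independent coins and on the outer encodings of the candidates that are at least as fit as the worst parent.
- **(T2)** Given how many members of each class of duplicates survive, the survivors form a uniformly random subset of that class.

## 3 Runtime Analysis of $(\mu+\lambda)$-ENAS

This section gives the upper bound with crossover and then the lower bound without it. All proofs are in the appendix.

### 3.1 Analysis Outline

**Step 1: Entry designs.** The *entry designs* of cell $m$ form the smallest set with two properties. It contains the initial designs of the cell. It also contains every design reached from an entry design by quality-preserving mutations followed by one improving mutation.

**Definition 2.** A problem with its initial population is *$(L,\delta)$-restartable* if every non-optimal entry design $s$ of every cell $m$ satisfies:

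- **(A1)** with probability at least $\delta$, the $P_m$-walk from $s$ changes its quality within $L$ steps, and the first change is an increase;
- **(A2)** no single mutation improves $s$.

Nothing is assumed about the other designs. A walk that misses its early chance may never find an improvement.

**Step 2: Sweeps.** When an improvement spreads through the population, crossover keeps the distribution of designs in every other cell almost unchanged (Lemma 1). Schweinsberg & Durrett (2005) analyze this effect for a single sweep in a population-genetic model.

**Step 3: Quiet steps.** Between sweeps, the population average of a discounted success probability grows steadily in every non-optimal cell (Lemma 2). This average is at most one, so an improvement must occur.

**Step 4: Separation of sweeps.** By (A2), the rate of improvements builds up slowly. Hence sweeps do not overlap.

### 3.2 Analysis Result

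**Theorem 1.** *Consider an $(L,\delta)$-restartable problem whose initial individuals share one outer encoding. Let $Q\ge nKL/\delta$, and suppose that*
$$Q^4\le \mu p\le \mu^{1/4000}.$$
*Then, with probability $1-O(1/Q)$, $(\mu+1)$-ENAS with crossover finds an optimum within $O(KL\mu/(\delta p))$ evaluations.*

The choice $\mu=\lceil Q^{16000}\rceil$ and $p=Q^4/\mu$ gives a runtime polynomial in $Q$. The bound does not depend on the sizes of the design spaces or on how the fitness weighs the cells.

**Corollary 1.** *For $r\ge4$ and every small initial population, RRMCC is $(r^2,\Omega(r^{-3}))$-restartable. Hence, for suitable $\mu$ and $p$, $(\mu+1)$-ENAS with crossover solves it within $(rM)^{O(1)}$ evaluations with probability $1-O(1/(rM))$.*

The next result shows that (A1) is needed. It also identifies a setting in which mutation alone is enough.

**Proposition 1.** *(a) Let $K=1$ and let all initial individuals be identical. If some $(\mu+\lambda)$-ENAS algorithm finds an optimum within $T$ evaluations with probability at least $1/2$, then (A1) holds with $L=T$ and $\delta=1/(2T)$.*

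*(b) Suppose that (A1) holds for every non-optimal design, and let $Q\ge nKL/\delta$. Then mutation-only $(1+1)$-ENAS with $p=Q^{-5}$ finds an optimum within $O(Q^7)$ evaluations with probability $1-O(1/Q)$.*

Thus, for pass/fail cells with a common start satisfying (A2), crossover can achieve polynomial time exactly when each cell alone can be solved in polynomial time by restarted random walks. It obtains the benefit of restarts (Luby et al., 1993) separately in each cell.

### 3.3 Mutation-Only $(\mu+\lambda)$-ENAS

**Theorem 2.** *Let $n=M-1$ be sufficiently large and let $r\ge n$. Run mutation-only $(\mu+\lambda)$-ENAS on RRMCC from a small initial population, with any $\mu,\lambda\ge1$ and any $p\in(0,1]$. The probability of finding the optimum within $\exp(n^{1/200})$ evaluations is at most $\exp(-n^{1/200})$.*

The main difficulty is that a huge population might discover an improvement in many unrelated lineages at once, and so keep its diversity. Lemma 5 excludes this: if many unrelated lineages were close to an improvement, one of them would already have found it. The population therefore passes through repeated bottlenecks. Because random walks in three dimensions are transient, the few surviving lineages drift away from $g$ in almost every cell.

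For $r=M$, Corollary 1 and Theorem 2 separate $M^{O(1)}$ from $\exp(M^{\Omega(1)})$. The small mutation probability in Corollary 1 can be turned into the standard one by padding. Choose $1/p$ to be an integer, and add cells of constant quality until there are $1/p$ cells. These cells do not affect selection, so both results still apply, and the padded instance has polynomial size.

## 4 Population Diversity in Crossover-Based ENAS

This section examines which kind of diversity the speed-up requires.

### 4.1 Hidden Diversity

Duplicates can have very different designs in their unsolved cells. Intuitively, the lineages of one cell in two individuals meet about $\mu$ births back, so the two designs differ by about $\mu p$ mutations. Theorem 1 makes this quantity large. The duplicate-based rule cannot see it, because all unsolved designs contribute equally.

### 4.2 Analysis Result

**Theorem 3.** *Let $n=M-1$ be sufficiently large and let $r\ge n$. Run $(\mu+\lambda)$-ENAS with crossover on RRMCC from a small initial population, with any $\lambda\ge1$ and with $\mu p\le\sqrt r$. Under either tie-breaking rule, the probability of finding the optimum within $\exp(n^{1/200})$ evaluations is at most $\exp(-n^{1/200})$.*

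For $r=M$, polynomial time therefore requires both crossover and a polynomially large value of $\mu p$. In the parameter range of Theorem 1, no explicit diversity mechanism is needed. In the range of Theorem 3, the duplicate-based rule does not prevent failure.

## 5 Conclusion

We have shown that crossover can reduce the runtime of ENAS from stretched-exponential to polynomial on a separable problem without local optima. It does so by preserving the ongoing search in each cell while other cells improve.

Several questions remain open. Theorem 1 needs (A2), a small mutation probability and a population of very high polynomial degree. We do not know whether the standard mutation probability suffices on unpadded RRMCC. The lower bounds use the unbounded block counts of the MCC search space, and they cover the $(\mu+\lambda)$ scheme rather than all conceivable mutation-only algorithms.

## A Appendix

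### A.1 Random Walk Estimates

Write $|\cdot|$ for the maximum norm, and let $P'=(\mathrm{Id}+P)/2$. This kernel is symmetric, lazy and of bounded range, and it gives weight $1/18$ to each lattice edge of $\mathbb N_0^3$. It therefore inherits volume doubling and the Poincaré inequality from the lattice orthant. By Delmotte (1999, Theorem 1.7), there are constants $c,C>0$ such that
$$c\,t^{-3/2}e^{-C|s-s'|^2/t}\le (P')^t(s,s')\le C\,t^{-3/2}e^{-c|s-s'|^2/t}.\tag{1}$$
The upper bound holds for all $t\ge1$. The lower bound holds when also $t\ge3|s-s'|$.

For $p\le1/2$, a cell passed through $\Delta\ge1$ births without selection makes $\mathrm{Bin}(\Delta,2p)$ steps of $P'$. Thus (1) and Chernoff bounds give the following, from any initial design.

- **(W1)** For $\rho\ge1$, the cell ends within distance $\rho$ of $g$ with probability $O((\rho^2/(p\Delta))^{3/2})$.
- **(W2)** For $\ell\ge1$, its displacement is $O(\sqrt{\ell p\Delta}+\ell)$ with probability at least $1-e^{-6\ell}$.

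Away from the boundary, $P$ is a symmetric, aperiodic, finite-range walk on $\mathbb Z^3$, which we call the *free walk*. We use the local limit theorem of Lawler & Limic (2010, Theorem 2.3.11).

- **(W3)** For $|s|\le ct$, the probability that $t$ free steps sum to $s$ equals the corresponding Gaussian density times $\exp(O(t^{-1/2}+|s|^3/t^2))$.

### A.2 Proofs of the Results in Section 3.2

Put $\gamma=10^{-3}$ and $\theta=\mu^{-1/30}$. We may assume that $Q$, and hence $\mu$, is large. The hypotheses of Theorem 1 give
$$Q\le\mu^{\gamma/16},\qquad 1\le\mu p\le n\mu p\le\mu^{\gamma/2}.$$
Let $h_m(s)$ be the probability that one mutation raises the quality of $s\in S_m$. Let $\chi_m(s)$ be the probability that it changes the quality. For a function $f$ on $S_m$, let $\bar f$ be the population average of $f(x_m)$.

We repeatedly use one property of crossover. Before mutation, two given cells of an offspring come from the same uniform parent draw with probability $3/4$. Otherwise they come from two independent uniform draws.

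#### A.2.1 Sweeps

**Lemma 1.** *Suppose that $\mu-1$ individuals have outer encoding $q$. Suppose that the remaining one has encoding $q^+$, which differs from $q$ only by a higher quality in cell $j$, and that its design $s^*$ in that cell satisfies $h_j(s^*)=0$. Assume $\bar h_m\le2\theta$ for all $m$, and fix functions $f_m:S_m\to[0,1]$ for $m\neq j$. With probability $1-O(\mu^{-\gamma/2})$:*

1. *all individuals have encoding $q^+$ after $O(\mu\ln\mu)$ steps, and no improving mutation occurs until then;*
2. *at that time, all but $\mu^{5\gamma}$ individuals have design $s^*$ in cell $j$;*
3. *for all $m\ne j$, the averages $\bar f_m$ and $\bar h_m$ have changed by $O(\mu^{-1/20})$.*

*Proof.* Call the individuals with encoding $q^+$ *carriers*, and let $k$ be their number. Stage 1 lasts until $k\ge\mu^{1-\gamma}$, and Stage 2 until $k=\mu$. We analyze a modified process. It cancels all improving mutations. In Stage 1, it also cancels all mutations of offspring that inherit cell $j$ from a carrier. At the end we show that cancellations are unlikely. In the modified process no carrier is deleted, and during Stage 1 only the encodings $q$ and $q^+$ are present.

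*Duration.* In Stage 1, $k$ increases with probability $k/\mu$. So $1/k$ shrinks in expectation by a factor of at most $1-1/(2\mu)$ per step. By Markov's inequality, the stage exceeds $4\mu\ln\mu$ steps with probability $O(1/\mu)$.

In Stage 2, copying a carrier increases $k$ with probability at least $0.49k/\mu$, so the factor is at most $1-0.4/\mu$. This stage exceeds $4\gamma\mu\ln\mu$ steps with probability $O(\mu^{\gamma-1.6\gamma})$. We stop the process if either time limit is exceeded.

*Mutants in Stage 2.* Call a cell of an individual *tainted* if it, or a cell from which it descends, was mutated in Stage 2. The number $X_t$ of tainted cells created in $t$ steps satisfies
$$\mathbb EX_{t+1}\le(1+1/\mu)\mathbb EX_t+pn.$$
Its final expectation is at most $pn\mu^{1+4\gamma}\le\mu^{4.5\gamma}$. Hence it exceeds $\mu^{5\gamma}$ with probability at most $\mu^{-\gamma/2}$, and we stop in that case too. An individual without tainted cells has encoding $q$, or has encoding $q^+$ and design $s^*$. This gives claim 2.

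*Averages in Stage 1.* Fix $m\ne j$. Let $f$ be $f_m$ or $h_m$ minus its initial average, so that $|f|\le1$. Let $U$ be the sum of $f(x_m)$ over the population, and let $D$ be the sum over the carriers. Stop if $|U|>\mu^{0.9}$.

Let $D_k$ be the value of $D$ when there are $k$ carriers. Given the past and that the next offspring is a carrier,
$$\mathbb E D_{k+1}=\Big(1+\frac3{4k}\Big)D_k+\frac{U}{4\mu}.$$
Put $c_k=\prod_{i<k}(1+\frac3{4i})=\Theta(k^{3/4})$. Then $D_k/c_k$ is the sum of a martingale with second moment $O(\sum_i c_i^{-2})=O(1)$ and a term of size $O(\mu^{-0.1}k^{1/4})$. By Doob's inequality, with probability $1-O(\mu^{-0.1})$ we have throughout Stage 1
$$|D|=O(\mu^{0.05}k^{3/4}+\mu^{-0.1}k)=O(\mu^{0.9-\gamma}).$$
Except with probability $O(pn)$, a step inserts an unmutated offspring and deletes a uniform non-carrier. Therefore
$$\mathbb E\Delta U=\frac U\mu-\frac{U-D}{\mu-k}+O(pn)=O\Big(\frac{|D|+\mu^{-\gamma}|U|}{\mu}+pn\Big).$$
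The accumulated drift is $O(\mu^{0.9-\gamma}\ln\mu)$. The martingale part of $U$ has second moment $O(\mu\ln\mu)$. So, with probability $1-O(\mu^{-0.1})$, the stop is not triggered, and Stage 1 ends with $|D|,|U|=O(\mu^{0.9})$.

*Averages in Stage 2.* Let $B$ be the sum of $f(x_m)$ over the individuals with encoding $q$, and put $V=D^2+B^2$. Except with probability $O(\mu^{5\gamma-1})$, both parents have encoding $q$ or $q^+$ and no mutation occurs. The offspring then joins the class of the parent that supplies cell $j$. Hence inserting the offspring changes each of $D$ and $B$ by at most one, and the expected change has absolute value at most
$$(|D|+|B|)/\mu+O(\mu^{5\gamma-1}).$$
By (T2), an individual deleted from class $q$ is uniform in that class. Deletion therefore raises $\mathbb EB^2$ by at most one. Altogether,
$$\mathbb E[V_{t+1}\mid\text{past}]\le(1+5/\mu)V_t+O(1).$$
Initially $V=O(\mu^{1.8})$, and the total growth factor is at most $\mu^{20\gamma}$. The maximal inequality for nonnegative supermartingales shows that $V\le\mu^{1.9}$ throughout, with probability $1-O(\mu^{-0.08})$. Since $U=D+B+O(\mu^{5\gamma})$, we get $|U|=O(\mu^{0.95})$. A union bound over the at most $2n$ functions gives claim 3 at all times of the sweep.

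*Cancellations.* Some carrier offspring is mutated in Stage 1 with probability $O(\mu^{1-\gamma}pn)=O(\mu^{-\gamma/2})$.

An improving mutation has probability at most $p\sum_m\bar h_m$ per step. For $m\ne j$, we have just shown that $\bar h_m=O(\theta)$. For cell $j$, consider the sum $\mu\bar h_j$. In Stage 1, a carrier birth cannot increase it, because $h_j(s^*)=0$. An unmutated non-carrier birth, followed by a deletion, preserves it in expectation. So its drift is at most $pn$. In Stage 2, its drift is at most $\bar h_j+p$. Hence $\mathbb E\bar h_j=O(\theta\mu^{4\gamma})$ at all times. The probability of any improving mutation is thus
$$O(\mu\ln\mu\cdot pn\theta\mu^{4\gamma})=O(\mu^{-\gamma}).\qquad\square$$

#### A.2.2 Quiet Steps

A step is *quiet* if it starts from a population with a single outer encoding. In analyzing quiet steps, we treat an offspring with an improving mutation as discarded. Its actual insertion changes the average of any $[0,1]$-valued function by at most $1/\mu$, and we charge this change to the ensuing sweep. With this convention, every such function $f$ satisfies
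$$|\Delta\bar f|\le1/\mu,\qquad \mathbb E\Delta\bar f=O(pn/\mu).\tag{2}$$

Let $\sigma$ be the time of the first quality change of the $P_m$-walk from $s$. Define
$$\psi_m(s)=\mathbb E\big[(1+1/L)^{-\sigma};\ \sigma<\infty\text{ and this change is an increase}\big].$$
By (A1), $\psi_m\ge\delta/e$ on non-optimal entry designs. For $i\neq m$, let $C_{im}$ be the population covariance of $\chi_i(x_i)$ and $\psi_m(x_m)$.

**Lemma 2.** *Put $\Phi_m=\bar\psi_m-3p\sum_{i\ne m}C_{im}$. In a quiet step, $|\Delta\Phi_m|=O(1/\mu)$ and*
$$(\mu+1)\,\mathbb E\Delta\Phi_m\ge p\big(\bar\psi_m/L-\bar h_m-O(pn^2)\big).$$

*Proof.* The bound on the increments is immediate, since $pn\le1$. Let $P_m^0$ be $P_m$ restricted to quality-preserving moves. Conditioning on the first step of the walk gives $P^0_m\psi_m=(1+1/L)\psi_m-h_m$.

The offspring competes only if none of its qualities changes. In that case, a uniform one of the $\mu+1$ candidates is deleted. Writing $y$ for the offspring before mutation,
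$$(\mu+1)\mathbb E\Delta\bar\psi_m=\mathbb E\Big[\prod_{i\ne m}\big(1-p\chi_i(y_i)\big)\Big(\psi_m(y_m)-\bar\psi_m+p\big(\tfrac{\psi_m(y_m)}L-h_m(y_m)+\chi_m(y_m)\bar\psi_m\big)\Big)\Big].$$
We have $\mathbb E\psi_m(y_m)=\bar\psi_m$ and $\mathbb E[\chi_i(y_i)(\psi_m(y_m)-\bar\psi_m)]=\frac34C_{im}$. So the right side is at least
$$p\Big(\bar\psi_m/L-\bar h_m-\tfrac34\sum_{i\ne m}C_{im}-O(pn^2)\Big).$$
The same covariance identity, together with (2) and $1/\mu\le p$, gives
$$(\mu+1)\mathbb E\Delta C_{im}=-\tfrac14C_{im}+O(pn).$$
The covariance terms therefore cancel in $\mathbb E\Delta\Phi_m$. $\square$

#### A.2.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Follow the run for $Z=\lceil6KL\mu/(\delta p)\rceil\le\mu^2$ quiet steps, stopping at the first of the following failures.

- **(F1)** A population with a single encoding has $\bar h_m>\theta$ for some $m$.
- **(F2)** In a quiet step, an offspring has an improving mutation and a second mutation.
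- **(F3)** A sweep violates the conclusion of Lemma 1 with $f_m=\psi_m$.

Before a failure, every design present at a quiet step arises from an entry design by quality-preserving mutations. An improving mutation therefore creates an entry design $s^*$, and $h_j(s^*)=0$ by (A2) or by optimality. So Lemma 1 applies. There are at most $nK$ sweeps, so (F3) has probability $O(nK\mu^{-\gamma/2})=O(1/Q)$.

Let $\Lambda$ be the sum of $p\sum_m\bar h_m$ over the quiet steps. A quiet step starts a sweep with probability at least $(1-pn)p\sum_m\bar h_m$. Hence $\mathbb E\Lambda\le2nK$. It follows that (F2) has probability at most $pn\,\mathbb E\Lambda=O(1/Q)$. It also follows that $\Lambda\le\mu^{1/3}$ with probability $1-O(1/Q)$.

Next consider (F1), and put $w=\lceil\mu^{3/2}\rceil$. By (2), Azuma's inequality and a union bound, with probability $1-O(1/Q)$ no sequence of at most $w$ consecutive quiet steps contributes more than $2\mu^{-1/5}$ to the change of any $\bar h_m$. Sweeps in other cells contribute $O(nK\mu^{-1/20})=o(\theta)$ in total. At the start, and after each sweep in cell $m$, we have $\bar h_m\le\mu^{5\gamma-1}$. Thus $\bar h_m>\theta$ would force $\bar h_m\ge\theta/2$ during the preceding $w$ quiet steps. This would give $\Lambda\ge wp\theta/2>\mu^{1/3}$. So (F1) has probability $O(1/Q)$.

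It remains to show progress. The martingale part of $\Phi_m$, accumulated over the quiet steps, has second moment $O(Z/\mu^2)=O(Q^{-3})$. By Doob's inequality, all $n$ of these martingales stay within $\delta/100$ of zero with probability $1-O(nQ^{-3}\delta^{-2})=1-O(1/Q)$. Moreover, $|\Phi_m-\bar\psi_m|\le3pn$, and sweeps in other cells change $\Phi_m$ by $o(\delta)$ in total.

At the start, and after each sweep in cell $m$, either that cell is optimal or $\bar\psi_m\ge\delta/3$. While $\bar\psi_m\ge\delta/4$, Lemma 2 gives a drift of at least $\delta p/(5L\mu)$. By induction, after $t$ further quiet steps without a sweep in cell $m$,
$$1\ge\bar\psi_m\ge\frac\delta4+\frac{t\delta p}{5L\mu}.$$
So the next sweep in cell $m$ starts within $5L\mu/(\delta p)$ quiet steps. All cells are therefore optimal within $Z$ quiet steps. The initialization and the sweeps take $O(nK\mu\ln\mu)=O(Z)$ further evaluations. $\square$

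*Proof of Corollary 1.* The non-optimal entry designs are the initial ones. They satisfy $2\le|s-g|\le r$, which gives (A2). The lower bound in (1) with $t=r^2$ gives (A1). Now apply Theorem 1. $\square$

#### A.2.4 Proof of Proposition 1

(a) Fix a cell $m$ that is initially non-optimal. Run the algorithm with the same randomness, but let selection treat this cell as having quality 0. The two runs agree until the first offspring with quality 1 in cell $m$ has been created. In the modified run, the genealogy is independent of the mutations of cell $m$. So each individual's design in that cell results from at most $T$ steps of the $P_m$-walk. A union bound over $T$ individuals proves the claim.

(b) First discard all offspring with two or more mutations. Each cell is then mutated alone with probability at least $p/2$ per step, and quality-preserving moves are accepted with probability $1/2$. From any design, the cell thus completes a trial of at most $L$ walk steps in expected time at most $4L/p$. A trial improves it with probability at least $\delta$. The expected runtime is therefore at most $4Q/p$, and $4Q^2/p$ steps suffice with probability $1-1/Q$. A double mutation occurs within that time with probability at most $4Q^2pn^2\le4/Q$. $\square$

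### A.3 Tools for the Lower Bounds

Put $\ell=\lceil n^{1/200}\rceil$, $T=e^\ell$ and $R=\lceil\mu/\lambda\rceil$. We show that the optimum is found within $T$ evaluations with probability $O(e^{-2\ell})$, which implies both theorems.

No individual born at time 0 or 1 is optimal, so we may assume $\mu,\lambda\le T$. We consider the first $\lceil T/\lambda\rceil$ generations, which involve at most $3T$ individuals. Whatever its parents, an offspring is optimal with probability at most $\max\{1-p,1/9\}^n$. This settles the case $p\ge3\ell/n$.

From now on, assume $p<3\ell/n$. Put $k_*=\lfloor n/(12\ell)\rfloor$, so that $k_*p\le1/4$. Stop the run once a generation creates an offspring of fitness at least $k_*$.

Cell $m$ is *touched* at the first time $t$ at which an offspring is born that has cell $m$ solved and is at least as fit as the worst member of $\xi_{t-1}$. It suffices to show that fewer than $k_*$ cells are touched.

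The *lineage* of an individual for cell $m$ follows the parents that supplied this cell. Its *depth* is its number of births. The *ancestor at time $t$* is the last member of the lineage born at or before time $t$. Without crossover, these notions do not depend on $m$.

For a set $J$ of cells, the *$J$-blind run* uses the same randomness, but selection treats the cells of $J$ as unsolved. By (T1), it agrees with the real run until a cell of $J$ is touched, including the offspring born at that time. Its genealogy is independent of the mutations in the cells of $J$.

A *hit* is a mutation that solves a cell. A *swap at level $k$* is an offspring of a population whose members all have fitness $k$, such that the offspring contains a hit and has fitness $k$ both before and after mutation.

**Lemma 3.** *For $p_c\in\{0,1/2\}$, the following hold with probability $1-O(e^{-2\ell})$.*

- **(R1)** *Every individual stays in the population for $O(\ell R)$ generations.*
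- **(R2)** *Once some individual has fitness above $k$, all do within $O(\ell R)$ generations.*
- **(R3)** *Every lineage has $O(\Delta/R+\ell)$ births in any $\Delta$ consecutive generations.*
- **(R4)** *Up to and including the time at which cell $m$ is touched, its design moves by $O(\sqrt{\ell p\Delta}+\ell)$ over any $\Delta$ consecutive births of a lineage.*
- **(R5)** *For each $k$, the swaps at level $k$ created before the first offspring of fitness above $k$ contain $O(\ell)$ hits in total.*

*Proof.* For $1\le j\le\mu$ and $X\sim\mathrm{Bin}(\lambda,j/(4\mu))$, the Cauchy–Schwarz inequality gives
$$\mathbb E\frac X{j+X}\ge\frac{(\mathbb EX)^2}{\mathbb E[X(j+X)]}\ge\frac{\mathbb EX}{j+1+\mathbb EX}\ge\frac1{9R}.\tag{3}$$
Given $j$ members of the population, the number of offspring that copy one of them and lose no solved cell stochastically dominates $X$.

For (R1), fix an individual $x$. Let $j_t$ count the members of $\xi_t$ whose solved cells include those of $x$. Put $Y_t=1/j_t$ while $x\in\xi_t$, and $Y_t=0$ afterwards. Among the next candidates, suppose that $a$ are duplicates of $x$ (including $x$) and that $a'$ solve a strict superset of its cells. If $x$ survives, so do all $a'$ of the latter. Given that $i\geq1$ duplicates survive, (T2) yields
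$$\mathbb EY_{t+1}=\frac ia\cdot\frac1{i+a'}\le\frac1{a+a'}.$$
By (3), $\mathbb E[Y_{t+1}\mid\text{past}]\le(1-\frac1{9R})Y_t$. Since $Y_t\ge1/\mu$ while $x$ is present, Markov's inequality and a union bound give (R1).

For (R2), apply (3) in the same way to the reciprocal of the number of individuals with fitness above $k$, until this number reaches $\mu$.

Claim (R3) is trivial for $\lambda\ge\mu$. Otherwise we use a family-tree count, as in Witt (2006). The expected number of chains of $j$ births in $\Delta$ given generations is at most
$$\mu\binom\Delta j(\lambda/\mu)^j\le\mu\big(2e\Delta/(jR)\big)^j.$$
A union bound over time intervals and cells gives (R3).

For (R4), apply (W2) to all ancestor–descendant pairs in the $\{m\}$-blind run, for each $m$.

For (R5), consider an offspring of fitness $k$ before mutation. Its number $H$ of hits and its number $H'$ of lost cells are independent, and $H'\sim\mathrm{Bin}(k,p)$. Since $kp\le1/4$, we have $\Pr[H'=j]\le2^{-j}\Pr[H'=0]$. Therefore
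$$\sum_{j\ge1}(2^j-1)\Pr[H=H'=j]\le\Pr[H\ge1,\ H'=0].$$
Consider the process that equals $2^{\text{number of hits in swaps at level }k}$ until the first fitter offspring, and equals zero afterwards. The inequality shows that it is a supermartingale. The maximal inequality and a union bound over $k$ give (R5). $\square$

Initial designs are at distance at least $r/2$ from $g$. So (R3) and (R4) imply that every time $t$ at which a cell is touched satisfies
$$pt/R=\Omega(r^2/\ell).\tag{4}$$

A *nomination rule* observes only the genealogy and the outer encodings of the populations so far. It nominates individuals $u$ for cells $m$, each with a radius $\rho_u\ge1$. Write $d_u$ for the depth of $u$ for that cell. Cell $m$ is *caught* if it is touched and some $u$ nominated for it at an earlier time satisfies $|u_m-g|\le\rho_u$.

**Lemma 4.** *Suppose that, for every history and every cell, the nominees satisfy*
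$$\sum_u\big(\rho_u^2/(pd_u)\big)^{3/2}\le\ell^{-3}.$$
*Then fewer than $k_*/2$ cells are caught, with probability at least $1-e^{-2\ell}$.*

*Proof.* Fix distinct cells $m_1,\dots,m_\ell$. Let $E_i$ be the event that, in the $\{m_i,\dots,m_\ell\}$-blind run, some nominee $u$ for $m_i$ has that cell within distance $\rho_u$ of $g$. Given all randomness except the mutations of cell $m_i$, (W1) shows that $E_i$ has probability $O(\ell^{-3})$. The events $E_1,\dots,E_{i-1}$ do not depend on these mutations. Hence $\Pr[\bigcap_iE_i]\le(C\ell^{-3})^\ell$ for a constant $C$.

If $\ell$ caught cells are listed in order of their touching times, with ties in any order, then all $E_i$ occur. So the expected number of $\ell$-sets of caught cells is at most $(Cn\ell^{-3})^\ell$. If at least $k_*/2$ cells are caught, there are at least $(k_*/(2\ell))^\ell$ such sets. By Markov's inequality, this has probability at most $(O(1/\ell))^\ell$. $\square$

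### A.4 Proof of Theorem 2

Let $p_c=0$, and put
$$b=\lceil\ell^6/p\rceil,\qquad W=\ell^3bR,\qquad I=\lfloor\log_2\mu\rfloor+2=O(\ell).$$
*Phase $k$* consists of the times at which the minimum fitness is $k$. An offspring belongs to the phase of its parent population. Let $t_0$ be the first time of the phase. Let $t_1$ be the last time within our horizon at which all individuals have fitness $k$, if there is one. The phase is *long* if $t_1$ exists and $t_1-t_0\ge W$. By (R2), any other phase lasts at most $2W$ generations.

**Lemma 5 (Bottleneck).** *With probability $1-O(e^{-2\ell})$, every long phase has two properties.*

1. *At most $\ell^{11}$ cells are touched in it.*
2. *The first population after it has at most $\ell^{11}$ distinct ancestors at time $t_1-W$.*

*Proof.* Call $(x,m)$ a *near pair* if $x\in\xi_{t_1}$ and $0<|x_m-g|\le\ell^2$. We first show that the near pairs fall into few families.

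*Step 1: Fixing the genealogy.* Condition on the history up to $t_0$. For each later offspring and each cell, draw two independent copies of the mutation randomness. Use the first copy if the parent's cell is solved, and the second otherwise. Condition also on the first copies, the parent choices and the selection coins.

Fix a candidate value of $t_1$ and a list $\mathcal A$ of $O(\ell)$ pairs of an offspring index and a cell. There are $e^{O(\ell^2)}$ such choices. Simulate the run from $t_0$ to $t_1$ using *declared* statuses, starting from the true statuses in $\xi_{t_0}$. A cell of an offspring is declared solved in two cases:

- it is declared solved in the parent, and the first copy makes no mutation;
- the pair belongs to $\mathcal A$.

Both selection and the choice of copy use the declared statuses. The simulated genealogy and statuses are then deterministic. Only the designs depend on the second copies.

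Suppose that $t_1$ is correct and that $\mathcal A$ lists the hits in swaps born up to $t_1$, which (R5) allows. Then the simulation reproduces the real populations, by induction over time. Indeed, offspring of true fitness $k$ receive their true statuses. All other offspring have both true and declared fitness below $k$, so they are irrelevant by (T1).

*Step 2: Families.* We adapt the heavy-path idea of Sleator & Tarjan (1983). In this proof, measure depth from $\xi_{t_0}$. The *size* of an individual is its number of descendants in $\xi_{t_1}$, counting itself if present. If the depth of $u$ is a positive multiple of $b$, let $u'$ be its ancestor $b$ births earlier. Call $u$ *heavy* if its size exceeds half the size of $u'$. Each $u'$ has at most one heavy $u$.

For a heavy $u$ and a cell $m$, the *family* $(u,m)$ consists of those $x\in\xi_{t_1}$ such that:

- $x$ descends from $u$ and lies fewer than $Ib$ births below $u'$;
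- cell $m$ is declared unsolved on the whole path from $u'$ to $x$.

Let $X_{u,m}$ indicate that some member has $|x_m-g|\le\ell^2$. Let $Y_{u,m}$ indicate that some member has $x_m=g$. We claim that, given all mutations up to the depth of $u'$,
$$\mathbb EX_{u,m}\le\kappa\,\mathbb EY_{u,m}+e^{-\Omega(\ell^2)},\qquad\kappa=\Theta(\ell^6).\tag{5}$$

Except with probability $e^{-\Omega(\ell^2)}$, every path from $u'$ to a member has $O(\ell^7)=o(r)$ mutations in cell $m$. If $|u'_m-g|>r/2$, this proves (5). Otherwise these paths do not reach the boundary, and we may use the free walk.

Let $S$ be the free displacement from $u'$ to $u$. It is independent of the displacements from $u$ to the members. Given the latter, there is a set $\Gamma\subseteq\mathbb Z^3$ such that $Y_{u,m}=1$ exactly when $S\in\Gamma$. Likewise, $X_{u,m}=1$ exactly when $S\in\Gamma+v$ for some $|v|\le\ell^2$.

Except with probability $e^{-\Omega(\ell^2)}$, the displacement $S$ consists of between $\ell^6/2$ and $2\ell^6$ steps and satisfies $|S|\le\ell^4$. In this range, (W3) shows that a shift by $v$ changes point probabilities by at most a constant factor. Thus
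$$\Pr[S\in\Gamma+v]\le O(1)\Pr[S\in\Gamma]+e^{-\Omega(\ell^2)}.$$
Summing over the $O(\ell^6)$ vectors $v$ proves (5).

*Step 3: Few families are near the target.* Split the families into $I$ classes according to $\mathrm{depth}(u')/b$ modulo $I$. Within a class, different families use disjoint sets of mutations below their respective $u'$. Expose the mutations in order of depth. Since $(1-Y)(1+X/\kappa)\le1-Y+X/\kappa$, inequality (5) gives, for each class,
$$\mathbb E\prod_{(u,m)}(1-Y_{u,m})(1+X_{u,m}/\kappa)\le\big(1+e^{-\Omega(\ell^2)}\big)^{3nT}\le2.$$
So the probability that all $Y_{u,m}$ vanish while $\sum X_{u,m}\ge\ell^9$ in the class is at most
$$2(1+1/\kappa)^{-\ell^9}=e^{-\Omega(\ell^3)}.$$
This survives a union bound over the phases, the classes, $t_1$ and $\mathcal A$. For the correct choice, all $Y_{u,m}$ vanish, because the declared statuses are true. Hence only $O(\ell^{10})$ families have $X_{u,m}=1$.

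*Step 4: Conclusion.* In a long phase, (R1) shows that every $x\in\xi_{t_1}$ has depth $\Omega(\ell^2b)$, which is at least $Ib$. Consider its last $I$ ancestors whose depths are multiples of $b$. Their sizes lie between 1 and $\mu<2^{I-1}$, so the sizes cannot double at every step. Thus $x$ has a heavy ancestor $u$ with $u'$ fewer than $Ib$ births above $x$.

For a near pair $(x,m)$ there are now two possibilities. Either $x$ belongs to a family with $X_{u,m}=1$, or cell $m$ was solved somewhere on the path from $u'$ to $x$. In the second case the cell was already touched, and it was lost in one of the $O(\ell)$ swaps.

It follows that near pairs involve only $O(\ell^{10})$ cells that are untouched at time $t_1$. It also follows that their individuals descend, within $Ib$ births, from $O(\ell^{10})$ heavy individuals or swaps. By (R1), these were all born after time $t_1-W$.

Finally, by (R2) and (R3), each lineage has only $O(\ell)$ births between $t_1$ and the end of the phase. Any cell that is unsolved at time $t_1$ and becomes solved along such a lineage therefore comes from a near pair. Every individual of fitness above $k$ has such a cell, which proves property 2. By (R5), only $O(\ell)$ cells are touched in the phase up to time $t_1$. This proves property 1. $\square$

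*Proof of Theorem 2.* Put $\eta=n^{-3/4}$. After each long phase, consider the ancestors of the current population at time $t_1-W$. If there are at most $\ell^{11}$ of them, nominate each such $u$ for every cell, with radius
$$\rho_u=\ell^2\sqrt{\eta pd_u},$$
provided that $\rho_u\ge1$. Here depth is again measured from time 0. The sum in Lemma 4 is at most $n\ell^{17}\eta^{3/2}=\ell^{17}n^{-1/8}\le\ell^{-3}$. Assume that the conclusions of Lemmas 3–5 hold.

Call a long phase *slow* if $t_1\ge(1+\eta)t_0$. There are $O(\ell/\eta)$ slow phases. By Lemma 5, only $O(\ell^{12}n^{3/4})<k_*/2$ cells are touched in them.

Now let cell $m$ be touched at time $t$ in a phase that is not slow. That phase began no earlier than $t-\eta t-2W$. The phases that are not long last at most $2nW$ generations in total. By (4) and $r\ge n$, we have $nW=o(\eta t)$. So there is an earlier long phase, and the last such phase nominated ancestors at a time $t'\ge(1-2\eta)t$.

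The offspring that touches cell $m$ descends from one of these ancestors $u$. By (R1), $d_u=\Omega(t/(\ell R))$, so $\rho_u\ge1$ by (4). By (R3), (R4) and (4),
$$|u_m-g|=O\big(\sqrt{\ell\eta pt/R}\big)=O\big(\ell\sqrt{\eta pd_u}\big)\le\rho_u.$$
So cell $m$ is caught. By Lemma 4, there are fewer than $k_*/2$ such cells. In total, fewer than $k_*$ cells are touched. $\square$

### A.5 Proof of Theorem 3

Let $p_c=1/2$ and $\mu p\le\sqrt r$. We show that the lineages of each cell merge frequently, and then apply Lemma 4. All statements below hold together with probability $1-O(e^{-2\ell})$.

*Most populations consist of duplicates.* By (R2), the population contains different fitness values at only $O(n\ell R)$ times. Suppose instead that all individuals have fitness $k$ but are not all duplicates. Two parents that are not duplicates are drawn with probability at least $1/\mu$. Their statuses differ in $2d\ge2$ cells. As in Sudholt (2017), crossover gives more than $k$ solved cells with probability $\Pr[\mathrm{Bin}(2d,1/2)>d]\ge1/4$. Mutation preserves a given $k+1$ of them with probability at least $3/4$.

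Such a generation therefore improves the best fitness with probability $\Omega(1/R)$. So there are only $O(\ell R)$ such generations for each $k$. Hence the population consists of duplicates at all but $O(n\ell R)$ times. By (R5), these times split into $O(n\ell)$ intervals within which no swap and no fitter offspring is born.

*Lineages merge.* Within such an interval, the populations agree with those of the process in which all hits are cancelled. In that process, an offspring ties with its parents with probability at least $3/4$, independently of the parent choices. The survivors are uniform among the tied candidates.

Fix a cell and a starting time, and assume $\mu\ge2$, since otherwise there is nothing to prove. Consider the fraction of pairs of distinct individuals that have different ancestors at the starting time. By (3), a uniform pair of survivors contains an offspring with probability at least $1/(9R)$. In that case, its two lineages merge in this generation with probability $1/\mu$. Otherwise the pair traces back to a uniform pair of distinct parents. So the expected fraction shrinks by a factor of at most $1-1/(9\mu R)$ per generation. A union bound over cells and starting times shows that $O(\ell\mu R)$ consecutive generations of such an interval suffice to merge all lineages.

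Put
$$\tau=\lceil n\ell^3\sqrt r/p\rceil R\ge n\ell^3\mu R.$$
Every window of $\tau$ generations contains $\Omega(\ell^2\mu R)$ consecutive generations of one interval. Hence, for each cell and each $i$, all members of $\xi_{(i+1)\tau}$ have a common ancestor at time $i\tau$.

*Nomination.* Let $z=p\tau/R$, so that $\ell\le z=O(\ell^3r^{3/2})$. Put $i_0=r^2/(\ell^2z)=\Omega(\sqrt r/\ell^5)$. At time $(i+1)\tau$, nominate for each cell the common ancestor $u$ at time $i\tau$, with radius $\rho_u=\ell\sqrt z$. Do so only if this ancestor exists, $i\ge i_0$, and $pd_u\ge iz/\ell^2$. The sum in Lemma 4 is at most
$$\sum_{i\ge i_0}(\ell^4/i)^{3/2}=O(\ell^9r^{-1/4})\le\ell^{-3}.$$

Suppose that cell $m$ is touched at a time $t\in((i+1)\tau,(i+2)\tau]$. By (4), $i\ge i_0$. By (R1), the common ancestor $u$ at time $i\tau$ has $pd_u=\Omega(iz/\ell)$, so it was nominated. By (R3) and (R4),
$$|u_m-g|=O(\sqrt{\ell z})\le\rho_u.$$
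Thus every touched cell is caught, and Lemma 4 shows that fewer than $k_*/2$ cells are touched. $\square$
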